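# Synchronization time and input mismatch in discrete-time cluster consensus: a square-root law for undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the clusters of a multi-agent network synchronize when the couplings have inter-cluster common influence and the self-weights are bounded below. Let $T$ be the time needed to halve the intra-cluster disagreement. Let $G$ be the largest disagreement that a constant unit mismatch of the inputs can build up. One always has $G\le 2T$. For a fixed undirected network with $K$ clusters we prove $T\le C\sqrt K\,G$, where $C$ depends only on the bound on the self-weights. The order $\sqrt K$ is optimal. For symmetric weights and clusters of equal size, the optimal order is $\sqrt{1+\log K}$. Hence Aldous's theorem on the mixing of reversible Markov chains, which is the case $K=1$, extends to clusters with exactly this loss. For fixed directed networks of $n$ agents, the optimal factor has order $n$. For switching undirected networks with a common reversing measure and a fixed quotient, we prove $T\le CG^2$, and the exponent is optimal. Under directed switching, $T$ can be exponential in $G$.

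**Index Terms:** Cluster consensus, multi-agent system, synchronization time, input mismatch, lumpable Markov chain.

## I. Introduction

In a consensus algorithm, each agent repeatedly replaces its state by an average of its own state and those of its neighbors. Many networks are meant to reach several agreements at once, one in each prescribed group. Han, Lu and Chen [1] showed how external inputs can produce this behavior, called cluster consensus.

Divide $n$ agents into clusters $\mathcal C_1,\dots,\mathcal C_K$ and consider

$$x(t+1)=A(t)x(t)+I(t)+d(t).\tag{1}$$

Here $A(t)$ is a stochastic matrix, and the input $I(t)$ is constant on each cluster. The term $d(t)$, which is absent in [1], is the error with which the inputs reach the individual agents. The structural assumption of [1] is *inter-cluster common influence*: all agents of a cluster give the same total weight to any given cluster. With $d=0$, self-links, positive weights bounded below, and cluster spanning trees in every time window of a given length, each cluster then synchronizes.

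This result is qualitative. The time bound obtained from its proof is exponential in $n$, and the inputs must be exactly identical within a cluster. We are led to three quantities:

1. the *synchronization time* $T$, needed to halve the intra-cluster disagreement when $d=0$;
2. the *static gain* $G$, the largest disagreement caused by a constant error of unit spread;
3. the *dynamic gain* $\Gamma$, the same quantity for time-varying errors.

The quantities $T$ and $\Gamma$ agree up to a constant factor, and $G\le\Gamma$. The question is whether $G$ controls the other two. Does a network that tolerates constant errors necessarily synchronize quickly and tolerate all errors?

**Related Works.** The criteria of [1] were carried over to continuous time in [2], and a combinatorial criterion was studied in [3]. Common influence corresponds to an external equitable partition, whose spectral consequences are described in [4]. Rates for networks with dense clusters and sparse connections between them were obtained in [5] by separating time scales. We assume no such structure, and a cluster may have no internal links.

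For positive linear systems, static and dynamic gains coincide [6]. The dynamics of the differences within clusters is not positive, so this principle does not apply.

For $K=1$, $T$ is the mixing time of a Markov chain, and $G$ is comparable to its time-averaged mixing time. Aldous [7] proved that mixing at a fixed time and mixing at a random time are equivalent, up to universal constants, for reversible chains; see also [8], [11]. Peres and Sousi [9] and Oliveira [10] identified both with hitting times of large sets. These theorems concern convergence to one equilibrium. Clusters may synchronize long before the network approaches an equilibrium, so the theorems do not determine $T$ when $K>1$. We know of no earlier version of them for clusters.

**Our Contributions.** Throughout, we assume common influence and self-weights at least $\kappa>0$.

1. For a fixed undirected network, $T\le C_\kappa\sqrt K\,G$, whatever the cluster sizes and the other weights (Theorem 2). For symmetric weights and equal cluster sizes, $\sqrt K$ improves to $\sqrt{1+\log K}$. Both orders are attained (Example 1). In particular, the equivalence with universal constants that holds for one cluster fails for many.
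2. For these networks, $G$ is comparable, with absolute constants, to the worst hitting time of a set containing a third of every cluster (Theorem 3).
3. For a fixed directed network, $T\le C_\kappa nG$, and the order $n$ is attained (Theorem 1, Example 2).
4. For switching undirected networks with a common reversing measure and a fixed quotient, $T\le CG^2/\kappa$ (Theorem 4). The exponent is optimal, and no polynomial bound holds under directed switching (Examples 3 and 4).

The main tool is the Fisher information of a Markov process with respect to time. Its monotonicity is known [13]. We bound it by a quantity that depends only on the quotient network, and not on the number of agents.

Section II gives the definitions. Sections III and IV treat static and switching couplings. Section V contains the examples, and Section VI concludes.

## II. Preliminaries

We write $E$ for the identity matrix, $\delta_i$ for the $i$th unit row vector, and $i\sim j$ if $i$ and $j$ lie in the same cluster. Row vectors are regarded as measures, so $\xi(U)=\sum_{i\in U}\xi(i)$. Inequalities between vectors are entrywise. The letters $C,c$ denote absolute positive constants, and $C_\kappa$ depends only on $\kappa$.

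**Definition 1.** A stochastic matrix $A=[a_{ij}]$ has *common influence* if $b_{pq}=\sum_{j\in\mathcal C_q}a_{ij}$ is the same for all $i\in\mathcal C_p$. The matrix $B=[b_{pq}]$ is its *quotient*. We call $A$ *undirected*, with *reversing measure* $\pi$, if $\pi$ is a positive probability vector and $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$.

Symmetric matrices are undirected. So is any matrix obtained by normalizing the rows of a symmetric weight matrix.

**Standing assumptions.** Every $A(t)$ has common influence and diagonal entries at least $\kappa\in(0,1/2]$. Some cluster has at least two agents.

The cluster Hajnal diameter [1] of a state $x$ is
$$\Delta_{\mathcal C}(x)=\max_{i\sim j}|x_i-x_j|.$$
It vanishes exactly on the subspace $\mathbb S_{\mathcal C}$ of vectors constant on each cluster. Common influence means that $A$ preserves $\mathbb S_{\mathcal C}$. For any matrix $M$ preserving $\mathbb S_{\mathcal C}$, put
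$$\|M\|_{\mathcal C}=\tfrac12\max_{i\sim j}\|(\delta_i-\delta_j)M\|_1 .$$
For stochastic $M$, this is one minus the cluster ergodicity coefficient of [1].

Call a row vector *transverse* if it sums to zero on each cluster. A transverse $\xi$ is a nonnegative combination of vectors $\delta_i-\delta_j$ with $i\sim j$, and the coefficients can be chosen to sum to $\|\xi\|_1/2$. Consequently
$$\max_{\Delta_{\mathcal C}(x)\le1}\xi x=\tfrac12\|\xi\|_1,\qquad \|\xi M\|_1\le\|M\|_{\mathcal C}\,\|\xi\|_1.\tag{2}$$
Thus $\|\cdot\|_{\mathcal C}$ is the operator seminorm induced by $\Delta_{\mathcal C}$. It is submultiplicative, and it is at most $1$ on stochastic matrices.

Write $\Phi(t,k)=A(t)A(t-1)\cdots A(t-k+1)$, with $\Phi(t,0)=E$.

**Definition 2.** The synchronization time and the static gain are
$$T=\min\{N\ge1:\ \|\Phi(t,N)\|_{\mathcal C}\le\tfrac12\ \text{ for all }t\ge N-1\},$$
$$G=\sup_{1\le m\le t+1}\Big\|\sum_{k=0}^{m-1}\Phi(t,k)\Big\|_{\mathcal C}.$$
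The dynamic gain $\Gamma$ is the supremum of $\Delta_{\mathcal C}(x(t))$ over solutions of (1) that start in $\mathbb S_{\mathcal C}$, at any time, with $\Delta_{\mathcal C}(d(s))\le1$ for all $s$. All three quantities may be infinite.

By variation of constants, $G$ is the same supremum restricted to constant $d$. The inputs $I(t)$ affect none of the three quantities.

**Lemma 1.** $1\le G\le\Gamma\le2T$ and $\Gamma\ge T/4$.

*Proof.* The first two inequalities follow from the definitions. By (2),
$$\Gamma=\sup_{1\le m\le t+1}\ \max_{i\sim j}\ \tfrac12\sum_{k<m}\|(\delta_i-\delta_j)\Phi(t,k)\|_1 .$$
Since $\|\Phi(t,k)\|_{\mathcal C}\le2^{-\lfloor k/T\rfloor}$, we get $\Gamma\le2T$.

If $1\le N<T$, there are $t$ and $i\sim j$ with $\|(\delta_i-\delta_j)\Phi(t,N)\|_1>1$. This norm is nonincreasing in $N$, so $\Gamma\ge N/2$. Together with $\Gamma\ge1$, this gives $\Gamma\ge T/4$. ∎

Every upper bound on $T$ below is therefore also a bound on $\Gamma$. In proving these bounds we may assume $G<\infty$.

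If $A$ is undirected, then for every function $f$ the measure with density $f$ relative to $\pi$ is carried by $A$ to the measure with density $Af$. Hence *$A$ preserves the measures whose density is constant on each cluster*. We use this fact repeatedly.

## III. Synchronization Time of Networks with a Static Coupling Matrix

Let $A(t)=A$, $L=E-A$ and $P_t=\exp(-tL)$.

### A. Reduction to continuous time

**Lemma 2.**

(a) $\|\int_0^sP_r\,dr\|_{\mathcal C}\le G$ for all $s>0$.

(b) If $\|\delta_iP_{t+r}-\delta_iP_t\|_1\le\varepsilon$ for all $i$ and all $0\le r\le s$, then $\|P_t\|_{\mathcal C}\le G/s+\varepsilon$.

(c) There is $N_0$, depending only on $\kappa$, such that $\|P_t\|_{\mathcal C}\le1/4$ implies $T\le N_0+t/\kappa$.

*Proof.* (a) The integral equals $\mathbb E\sum_{k<Y}A^k$, where $Y$ is Poisson with mean $s$.

(b) Let $\xi=(\delta_i-\delta_j)P_t$ with $i\sim j$. By (a) and (2), the average of $\xi P_r$ over $[0,s]$ has norm at most $2G/s$. This average is within $2\varepsilon$ of $\xi$.

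(c) We use a standard comparison of binomial and Poisson laws; compare [11, Ch. 20]. Write $A=\kappa E+(1-\kappa)R$, where $R$ is stochastic with common influence. Then $A^N=\mathbb E R^{Y}$, where $Y$ is binomial with parameters $N$ and $1-\kappa$.

Let $l=\lfloor N(1-\kappa)^2\rfloor$. Then $R^lP_{N\kappa}=\mathbb E R^{Y'}$, where $Y'-l$ is Poisson with mean $N\kappa(1-\kappa)$. The variables $Y,Y'$ have equal variances, and their means differ by at most $1$. By the local limit theorem, their laws are within $1/4$ in $\ell^1$ for all $N\ge N_0(\kappa)\ge1$. For such $N$,
$$\|A^N\|_{\mathcal C}\le\|P_{N\kappa}\|_{\mathcal C}+\tfrac14 .$$
Take $N=\max\{N_0,\lceil t/\kappa\rceil\}$. ∎

### B. The speed of a distribution

By Lemma 2(b), it suffices to show that the rows of $P_t$ move slowly. Let $\eta$ be a nonzero nonnegative row vector of mass at most $1$, and let $\eta_t=\eta P_t$. For $t>0$, the vector $\eta_t$ is positive exactly on the agents reachable from the support of $\eta$. All sums below are restricted to these agents.

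Put $\omega(a,b)=(a-b)/(a+b)$ and
$$F_{ij}=\eta_t(i)a_{ij}\quad(i\ne j),\qquad v_i=\frac{\dot\eta_t(i)}{\eta_t(i)},$$
$$J(t)=\sum_i\eta_t(i)v_i^2,\qquad Z(t)=\sum_{F_{ij}>0}F_{ij}\,\omega(F_{ij},F_{ji})^2 .$$
The quantity $J$ is the Fisher information with respect to time. The quantity $Z$ measures how far the flow $F$ is from balancing on each link.

**Lemma 3.** The function $J$ is nonincreasing, and $\|\dot\eta_t\|_1\le\sqrt{J(t)}$. For $0<a<b$,
$$J(b)\le\frac1{(b-a)^2}\int_a^bZ(t)\,dt,\tag{3}$$
and for $t>0$,
$$J(t)\le\frac{(n-1)^2}{t^2}.\tag{4}$$

*Proof.* The bound on $\|\dot\eta_t\|_1$ is the Cauchy–Schwarz inequality. For any function $f$,
$$\sum_i\dot\eta_t(i)f_i=\sum_{i,j}F_{ij}(f_j-f_i),\qquad \sum_i\ddot\eta_t(i)f_i=\sum_{i,j}F_{ij}v_i(f_j-f_i).$$
Since $J=\sum\dot\eta_t v$ and $J'=2\sum\ddot\eta_t v-\sum\dot\eta_t v^2$, we obtain
$$J=\sum_{i,j}F_{ij}(v_j-v_i),\qquad J'=-\sum_{i,j}F_{ij}(v_j-v_i)^2 .\tag{5}$$
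In proving (3) and (4), we may assume that $J$ is positive up to the time in question.

Pairing the terms $(i,j)$ and $(j,i)$ gives
$$J=\sum_{i,j} F_{ij}\,\omega(F_{ij},F_{ji})(v_j-v_i).$$
Therefore $J^2\le-ZJ'$, that is, $(1/J)'\ge1/Z$. Hence
$$\frac1{J(b)}\ge\int_a^b\frac{dt}{Z}\ge\frac{(b-a)^2}{\int_a^bZ\,dt},$$
which is (3).

For (4), subtract constant flows around directed cycles from $F$ until an acyclic flow $F^\circ\le F$ remains. This does not change the first sum in (5). The flow $F^\circ$ decomposes into paths with at most $n-1$ links, of total weight $\|\dot\eta_t\|_1/2$. So $\sum F^\circ_{ij}\le(n-1)\sqrt J/2$, and Cauchy–Schwarz gives
$$J^2\le\tfrac12(n-1)\sqrt J\,(-J').$$
Thus $(J^{-1/2})'\ge1/(n-1)$, and (4) follows by integration. ∎

**Theorem 1.** Under the standing assumptions, every fixed network satisfies $T\le C_\kappa\, nG$.

*Proof.* By Lemma 3, the hypothesis of Lemma 2(b) holds with $\varepsilon=sn/t$. Taking $s=8G$ and $t=64nG$ gives $\|P_t\|_{\mathcal C}\le1/4$. Apply Lemma 2(c) and $G\ge1$. ∎

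**Remark 1.** A speed bound of order $n/t$ also follows from Yao's theorem on phase-type densities [12]. The point of the next subsection is to remove the dependence on $n$.

### C. Undirected networks

Suppose that $A$ is undirected. Put
$$\pi_*=\min_p\pi(\mathcal C_p),\qquad D=\min\{K-1,\ \log(1/\pi_*)\}.$$
Fix a cluster and a number $\tau>0$. Let $\rho$ be $\pi$ conditioned on this cluster, and define the probability vector
$$\sigma=\frac1\tau\int_0^\infty \exp(-t/\tau)\,\rho P_t\,dt .$$
Directly from the definition,
$$\sigma L=\frac{\rho-\sigma}{\tau},\qquad \sigma P_u\le \exp(u/\tau)\,\sigma\quad(u\ge0).\tag{6}$$
The density $w=\sigma/\pi$ is an average of the functions $P_t(\rho/\pi)$. It is therefore constant on each cluster and at most $1/\pi_*$.

**Lemma 4.** If $\int_0^\tau\eta_t\,dt\le20\,\tau\sigma$, then
$$J(\tau)\le\frac{2000(1+D)}{\tau^2}.$$

The proof is in the Appendix. The lemma assumes only a bound on a time average of $\eta_t$, which is the kind of information that the static gain supplies.

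**Theorem 2.** Under the standing assumptions, every fixed undirected network satisfies
$$\frac G2\le T\le C_\kappa\sqrt{1+D}\;G\le C_\kappa\sqrt K\,G .$$
If $A$ is symmetric and the clusters have equal size, then $T\le C_\kappa\sqrt{1+\log K}\,G$.

*Proof.* The lower bound is in Lemma 1. Let $\tau=4500\sqrt{1+D}\,G$. Fix an agent $i$, and define $\rho$ and $\sigma$ from its cluster. Put
$$\nu_t=\delta_iP_t,\qquad \bar\nu=\frac1\tau\int_0^\tau\nu_t\,dt,\qquad \bar\rho=\frac1\tau\int_0^\tau\rho P_t\,dt .$$
Then $\bar\rho\le3\sigma$. Since $\delta_i-\rho$ is transverse, Lemma 2(a) gives $\|\bar\nu-\bar\rho\|_1\le2G/\tau$.

We now discard a small part of $\nu_\tau$. Choose a function $0\le\chi\le1$ on the agents such that $\chi\bar\nu=\min(\bar\nu,\bar\rho)$ entrywise, and set
$$\eta=\frac1\tau\int_0^\tau(\chi\nu_t)P_{\tau-t}\,dt .$$
Then $0\le\eta\le\nu_\tau$. The mass of $\eta$ equals that of $\min(\bar\nu,\bar\rho)$, so it is at least $1-G/\tau$. By positivity and (6),
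$$\int_0^\tau\eta P_r\,dr\le(\chi\bar\nu)\int_0^{2\tau}P_u\,du\le3\sigma\int_0^{2\tau}P_u\,du\le20\,\tau\sigma .$$
Lemmas 3 and 4 now give $\|\dot\eta_t\|_1\le45\sqrt{1+D}/\tau$ for all $t\ge\tau$. The remainder $\nu_\tau-\eta$ has mass at most $G/\tau$. Therefore, for $0\le r\le s$,
$$\|\nu_{2\tau+r}-\nu_{2\tau}\|_1\le\frac{45s\sqrt{1+D}}{\tau}+\frac{2G}\tau .$$
This holds for every agent $i$. With $s=10G$, Lemma 2(b) yields
$$\|P_{2\tau}\|_{\mathcal C}\le\frac1{10}+\frac1{10}+\frac2{4500}<\frac14 .$$
Lemma 2(c) gives the upper bound. In the symmetric case with equal cluster sizes, take $\pi$ uniform, so that $\pi_*=1/K$. ∎

### D. The static gain as a hitting time

Let $X_k$ be the Markov chain with transition matrix $A$. Call a set $U$ *large* if $\pi(U\cap\mathcal C_p)\ge\pi(\mathcal C_p)/3$ for every $p$. Let $H$ be the maximum, over starting agents and large sets $U$, of the expected value of $\min\{k\ge0:X_k\in U\}$.

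**Theorem 3.** Under the standing assumptions, every fixed undirected network satisfies $G/8\le H\le42G$. Consequently,
$$H/84\le T\le C_\kappa\sqrt{1+D}\,H .$$

*Proof.* Let $m=\lceil6G\rceil\le7G$, and let $\rho$ be $\pi$ conditioned on the cluster of $i$. If $U$ is large, then $(\rho A^k)(U)\ge1/3$ for every $k$. Hence
$$\frac1m\sum_{k<m}(\delta_iA^k)(U)\ge\frac13-\frac Gm\ge\frac16 .$$
From every start, $U$ is thus hit within $m$ steps with probability at least $1/6$. So $H\le6m\le42G$.

Conversely, assume $H<\infty$ and let $\Delta_{\mathcal C}(f)\le1$. After subtracting its $\pi$-mean on each cluster, $f$ has zero cluster means and $|f|\le1$. For any $m$, the function $u=\sum_{k<m}A^kf$ also has zero cluster means, and $|u-Au|=|f-A^mf|\le2$.

Changing sign if necessary, let $u_i=\max_j|u_j|=u^*$. The set $U=\{u\le u^*/2\}$ is large, because $u\ge-u^*$ and the cluster means vanish. Optional stopping at the hitting time of $U$ gives $u^*/2\le2H$. Thus $\Delta_{\mathcal C}(u)\le8H$. The last assertion follows from Theorem 2. ∎

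**Remark 2.** For $K=1$ we have $D=0$. Theorems 2 and 3 then recover, for chains with self-weights bounded below, the equivalences of [7], [9] and [10].

## IV. Synchronization Time of Networks with Switching Topologies

We now let $A(t)$ vary. As in Theorem 4 of [1], the quotient is held fixed.

**Theorem 4.** In addition to the standing assumptions, suppose that all $A(t)$ are undirected with the same reversing measure $\pi$ and have the same quotient $B$. Then
$$G/2\le T\le CG^2/\kappa .$$

*Proof.* Let $s=\lceil16G\rceil$, $q=\lceil10^4s/\kappa\rceil$ and $N=2qs$. Fix $t\ge N-1$ and an agent $i\in\mathcal C_p$. Let $\rho$ be $\pi$ conditioned on $\mathcal C_p$, and put
$$\nu_k=\delta_i\Phi(t,k),\qquad \rho_k=\rho\,\Phi(t,k).$$
It suffices to find $k\le N$ with $\|\nu_k-\rho_k\|_1\le1/2$. Indeed, this distance is nonincreasing in $k$, and $\rho_N$ is common to the whole cluster.

*The reference $\rho_k$ moves slowly.* Its density is constant on clusters, and its cluster masses form the $p$th row of $B^k$. Write $B=\kappa E+(1-\kappa)R$ with $R$ stochastic, and compare the binomial expansions of $B^k$ and $B^{k+1}$. With $Y$ binomial with parameters $k+1$ and $\kappa$, this gives
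$$\|\rho_{k+1}-\rho_k\|_1\le\mathbb E\Big|1-\frac Y{\kappa(k+1)}\Big|\le\frac1{\sqrt{\kappa(k+1)}} .\tag{7}$$

*The ratio to $\rho_k$ usually moves slowly.* The support of $\rho_k$ contains that of $\nu_k$ and increases with $k$. On this support, put $\varphi_k=\nu_k/\rho_k$ and $\psi_k=g(\varphi_k)$, where $g(u)=1/(1+u)$. For $a,b\ge0$,
$$g(a)-g(b)-g'(b)(a-b)=\frac{(a-b)^2}{(1+a)(1+b)^2}\ge(g(a)-g(b))^2 .$$
Take $a=\varphi_k(y)$ and $b=\varphi_{k+1}(z)$, and sum with weights $\rho_k(y)A_{yz}(t-k)$. The linear term cancels. Keeping only $y=z$ on the right gives
$$\sum_y\rho_k(y)\psi_k(y)-\sum_y\rho_{k+1}(y)\psi_{k+1}(y)\ge\kappa\sum_y\rho_k(y)\big(\psi_{k+1}(y)-\psi_k(y)\big)^2 .$$
The left sides sum over $k$ to at most $1$.

Divide $[qs,2qs)$ into $q$ blocks of length $s$. On one block $[k,k+s)$, the sums on the right, without the factor $\kappa$, total at most $1/(\kappa q)$. Put $\varepsilon=\sqrt{s/(\kappa q)}\le1/100$ and
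$$\lambda=\min_{k\le j\le k+s}\rho_j,\qquad V(y)=\sum_{j=k}^{k+s-1}|\psi_{j+1}(y)-\psi_j(y)|,$$
where the minimum is entrywise. Cauchy–Schwarz and (7) give
$$\sum_y\lambda(y)V(y)\le\varepsilon,\qquad \|\rho_j-\lambda\|_1\le\varepsilon\quad(k\le j\le k+s).\tag{8}$$

*Use of the static gain.* Let $U=\{\nu_k<\rho_k\}$ and $U'=\{y\in U:V(y)\le1/4\}$. By (8), $\rho_k(U\setminus U')\le5\varepsilon$.

On $U'$ we have $\psi_k>1/2$ and $\psi_j>1/4$ throughout the block. Hence $\varphi_j<3$ and $|\varphi_j-\varphi_k|\le8V$. It follows that on $U'$
$$\nu_j\le\nu_k+8\lambda V+3(\rho_j-\lambda).$$
So $\nu_j(U')\le\nu_k(U')+11\varepsilon$, while $\rho_j(U')\ge\rho_k(U')-\varepsilon$.

The vector $\rho_k-\nu_k$ is transverse. By the definition of $G$ and (2), the average of $(\rho_j-\nu_j)(U')$ over $k\le j<k+s$ is at most $G/s$. Therefore
$$\tfrac12\|\nu_k-\rho_k\|_1=(\rho_k-\nu_k)(U)\le\frac Gs+17\varepsilon<\frac14 .$$
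Thus $T\le N\le CG^2/\kappa$. ∎

## V. Examples

All four examples have $\kappa=1/2$.

### A. Static topology

**Example 1 (Theorem 2 is sharp).** Let $m\ge2$ be even. The agents are the pairs $(z,h)$ with $z\in\mathbb Z_m$ and $0\le h\le2m^2$. The clusters are the levels $h$, so $K=2m^2+1$.

We specify $A$ through its Markov chain. At each step one of the following moves is proposed, independently of the past.

| Move from $(z,h)$ | Probability |
|---|---|
| short move to $(z+1,h+1)$ | $1/8$ |
| short move to $(z-1,h-1)$ | $1/16$ |
| long move to $(z,h+j)$, for each $1\le j\le m$ | $1/(8m^2)$ |
| long move to $(z,h-j)$, for each $1\le j\le m$ | $2^{-j}/(8m^2)$ |
| replace $z$ by a uniform element, acting only on the top level | $1/8$ |

A move that leaves the range of levels is suppressed, and with the remaining probability the chain stays put. The self-weights are at least $1/2$. The matrix is undirected with $\pi(z,h)\propto2^h$. Rotations of $z$ preserve it, so it has common influence. We claim that
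$$T\ge m^2/100,\qquad G\le Cm .\tag{9}$$
Hence $T\ge c\sqrt K\,G$.

*The time is large.* Start at $(0,m^2)$ or $(m/2,m^2)$, and run for $t\le m^2/100$ steps. The expected absolute level change proposed in one step is at most $1/2$. So, except with probability $1/200$, the chain does not meet the boundary levels.

Away from the boundary, the increments of $z$ are independent, with mean $1/16$ and variance at most $3/16$. By Chebyshev's inequality, the displacement differs from $t/16$ by less than $m/4$ with probability at least $0.96$. The two starts thus concentrate on disjoint arcs, and $\|A^t\|_{\mathcal C}>1/2$.

*The gain is small.* Start on level $h_0$ and put $\ell=101m+1$. We construct a stopping time $S\le\ell$, defined from the proposals and the levels only, such that the law of $X_S$ is at least $c$ times the uniform law on a level that depends only on $h_0$.

A long move is proposed with probability at most $1/(4m)$. Conditionally on there being none, the level has upward drift at least $1/16$ below the top. Hence, with probability at least $c$, the chain reaches any prescribed level at most $3m$ above it within $100m$ steps, without long moves.

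- Suppose that $h_1=h_0+2m\le2m^2$. For each $j$, with probability at least $c/m$, the first long proposal occurs within $m$ steps and is the upward move of length $j$. It lands at most $3m$ levels below $h_1$, and not above $h_1$. With conditional probability at least $c$, short moves then lead to $h_1$ within $100m$ steps. Stop there. Short moves preserve $z-h$, and the long move changes it by $-j$. So the $m$ values of $j$ lead to the $m$ agents of level $h_1$.
- Otherwise, with probability at least $c$, the chain reaches the top within $100m$ steps and $z$ is replaced by a uniform element at the next step. Stop there.

If the described event fails, stop at time $\ell$.

Let $W=\sum_{k<N}A^k$. By the strong Markov property, $\delta_iW$ is within $2\ell$ in $\ell^1$ of the law of $X_S$ multiplied by $W$. For two starts on the same level, the laws of $X_S$ differ by a transverse vector of norm at most $2(1-c)$. By (2),
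$$\|W\|_{\mathcal C}\le2\ell+(1-c)\|W\|_{\mathcal C}.$$
Thus $G\le2\ell/c$, which proves (9).

*Symmetric version.* Replace level $h$ by $2^h$ clusters, each a copy of $\mathbb Z_m$. Whenever the chain changes level or replaces $z$, it chooses a copy of the resulting level uniformly. The new matrix is symmetric and has common influence. All clusters have size $m$, and $K=2^{2m^2+1}-1$.

The proof of (9) still applies, since on the described events the copy at time $S$ is uniform and independent of $z$. Hence $T\ge c\sqrt{\log K}\,G$.

**Example 2 (Theorem 1 is sharp).** Let $K=1$, and let agent $i\in\mathbb Z_n$ give weight $1/2$ to itself and to $i+1$. Put $\theta_j=\pi j/n$, where $\pi$ now denotes the usual constant. The eigenvalues of $A$ satisfy
$$|\lambda_j|=|\cos\theta_j|,\qquad |1-\lambda_j|=|\sin\theta_j| .$$
The first identity gives $T\ge cn^2$.

By the second, the $j$th Fourier coefficient of any row of $\sum_{k<N}A^k$ has modulus at most $1+2/|\sin\theta_j|$ for $j\ne0$. By Cauchy–Schwarz and Parseval, the $\ell^1$ distance of that row from a constant row with the same sum is at most
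$$\Big(\sum_{j=1}^{n-1}\Big(1+\frac2{|\sin\theta_j|}\Big)^2\Big)^{1/2}\le\sqrt n+2\sqrt{\frac{n^2-1}3}\le3n .\tag{10}$$
Hence $G\le3n$ and $T\ge cnG$.

### B. Switching topologies

**Example 3 (Theorem 4 is sharp).** Let $K=1$ and let $n\ge4$ be even. At time $t$, agent $y\in\mathbb Z_n$ averages with agent $t-y$, with equal weights. Every $A(t)$ is symmetric.

Fix $j\ne0$ and write $\theta=\theta_j$. Put $f(y)=\exp(2\mathrm i\theta y)$ and $c_t(y)=\cos(\theta(2y-t))$. Then
$$A(t)f=\exp(\mathrm i\theta t)\,c_t,\qquad A(t+1)c_t=(\cos\theta)\,c_{t+1}.$$
For $j=1$, the second identity gives $T\ge cn^2$. For $k\ge1$, the two identities give
$$\Phi(t,k)f=\exp(\mathrm i\theta(t-k+1))\,(\cos\theta)^{k-1}c_t .$$
Since $|1-\exp(-\mathrm i\theta)\cos\theta|=|\sin\theta|$, every entry of $\sum_{k<N}\Phi(t,k)f$ has modulus at most $1+2/|\sin\theta|$. By (10), $G\le3n$. Thus $T\ge cG^2$, and $G\to\infty$ with $n$ by Theorem 4.

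**Example 4 (directed switching).** Let $n=3$ and $K=1$. In the matrix $R_{ab}$, agent $a$ averages with agent $b$ with equal weights, and the other agents keep their states. Apply $R_{31}$, $R_{12}$ and $R_{23}$ for $s$ steps each, and repeat.

The product $M$ over one period satisfies $\|M-M_0\|_{\mathcal C}\le3\cdot2^{-s}$, where
$$M_0(x_1,x_2,x_3)=(x_2,x_1,x_1).$$
Since $\|M_0^l\|_{\mathcal C}=1$ for all $l$, we have $\|M^l\|_{\mathcal C}>1/2$ for $l<2^s/6$. So $T\ge c\,2^s$. The time $T$ is finite by Theorem 3 of [1].

Modulo constants, $M_0$ has eigenvalues $-1$ and $0$. For large $s$, the inverse of $E-M$ modulo constants is therefore bounded independently of $s$, and so are the sums $\sum_{l<N}M^l$.

Any sum in the definition of $G$ consists of at most $3s$ initial terms and at most $3s$ expressions $X(\sum_{l<N}M^l)Y$, with $X$ and $Y$ stochastic. Hence $G\le Cs$, and $T\ge\exp(cG)$ for large $s$.

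## VI. Conclusions

For networks with common influence and self-weights bounded below, we have determined how far tolerance to constant input errors controls the synchronization time, and hence the tolerance to all input errors.

For fixed undirected networks the loss is of order $\sqrt K$, independently of the sizes of the clusters. It is of order $\sqrt{1+\log K}$ for symmetric weights and equal clusters. For fixed directed networks the loss is of order $n$. Under undirected switching with a common reversing measure and a fixed quotient, the time is at most quadratic in the gain. Each of these orders is attained.

The results concern intra-cluster synchronization, and we have not optimized the constants. We do not know the optimal bound for undirected switching when the quotient also varies.

## Appendix

**Proof of Lemma 4.** By hypothesis, $\sigma$ is positive wherever $\eta_t$ is. For $t>0$, the support of $\eta_t$ is a union of connected components of the network. On it, put $\varphi=\eta_t/\sigma$. By reversibility,
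$$\frac{F_{ij}}{F_{ji}}=\frac{w_i\varphi_i}{w_j\varphi_j}.$$
Since $\omega(a,b)=\tanh(\frac12\log(a/b))$ and $\tanh$ is subadditive on $[0,\infty)$,
$$Z\le2\sum_{i,j}F_{ij}\,\omega(w_i,w_j)^2+2\sum_{i,j}F_{ij}\,\omega(\varphi_i,\varphi_j)^2 .\tag{11}$$

*Step 1: the term determined by the quotient.* Put $c_{ij}=\pi_ia_{ij}=c_{ji}$, and work on the support of $\sigma$. For any function $\psi$, (6) gives
$$\tau\sum_{w_i>w_j}c_{ij}(w_i-w_j)(\psi_i-\psi_j)=(\rho-\sigma)\psi .\tag{12}$$
We make two choices of $\psi$.

- Let $\psi_i$ be the rank of $w_i$ among the values of $w$. There are at most $K$ values, so the right side of (12) is at most $K-1$.
- Let $\psi=\log w$. Then $\rho\psi\le\log(1/\pi_*)$, and $\sigma\psi\ge0$ because it is a relative entropy. So the right side is at most $\log(1/\pi_*)$.

For both choices, $w_i>w_j$ implies $\omega(w_i,w_j)\le\psi_i-\psi_j$. Therefore
$$\tau\sum_{i,j}\sigma_ia_{ij}\,\omega(w_i,w_j)^2=\tau\sum_{w_i>w_j}c_{ij}(w_i-w_j)\,\omega(w_i,w_j)\le D .$$
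By the hypothesis of the lemma,
$$\int_0^\tau\sum_{i,j}F_{ij}\,\omega(w_i,w_j)^2\,dt\le20D .\tag{13}$$

*Step 2: the term controlled by entropy.* Let $S(t)=\sum_i\eta_t(i)\log\varphi_i$. The log-sum inequality gives $S(t)\ge-1$. With $r_{ij}=\varphi_j/\varphi_i$, we have $S'=\sum F_{ij}\log r_{ij}$. By (6),
$$\sum_{i,j}F_{ij}(r_{ij}-1)=-\sigma L\varphi=\frac{(\sigma-\rho)\varphi}\tau\le\frac1\tau .$$
For $r>0$,
$$\omega(r,1)^2\le2(\sqrt r-1)^2\le2(r-1-\log r).$$
Hence $\sum F_{ij}\,\omega(\varphi_i,\varphi_j)^2\le2(1/\tau-S')$. Combining this with (11) and (13), for $0<a<b\le\tau$,
$$\int_a^bZ\,dt\le40D+4S(a)+8 .\tag{14}$$

*Step 3: the entropy is at most logarithmic in the speed.* Fix $0<t\le\tau$, and let $s=\min\{t/3,\ J(t/3)^{-1/2}\}$. Let $\bar\eta$ be the average of $\eta_r$ over the interval $\mathcal I=[t/3,\ t/3+s]$. By hypothesis, $\bar\eta\le(20\tau/s)\sigma$.

For $r\in\mathcal I$ we have, entrywise,
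$$\eta_r\le\zeta:=\bar\eta+\int_{\mathcal I}|\dot\eta_u|\,du .$$
By Lemma 3, $\|\zeta-\bar\eta\|_1\le s\sqrt{J(t/3)}\le1$. Therefore
$$\frac1s\int_{\mathcal I}S(r)\,dr\le\sum_i\bar\eta(i)\log\frac{\zeta(i)}{\bar\eta(i)}+\sum_i\bar\eta(i)\log\frac{\bar\eta(i)}{\sigma_i}\le1+\log\frac{20\tau}s .$$
Choose $a\in\mathcal I$ at which $S$ is at most this average. Since $a\le2t/3$, inequalities (3) and (14) give
$$J(t)\le\frac9{t^2}\Big(40D+12+4\log\frac{20\tau}s\Big).\tag{15}$$

*Step 4: closing the estimate.* Put
$$Q=\sup_{0<t\le\tau}\frac{t^3J(t)}{\tau},$$
which is finite by (4). Then $J(t/3)\le27Q\tau/t^3$, so
$$\frac\tau s\le(3+6\sqrt Q)\Big(\frac\tau t\Big)^{3/2}.$$
Insert this into (15), multiply by $t^3/\tau$, and use $(t/\tau)\log(\tau/t)\le1$. We obtain
$$Q\le9\big(40D+18+4\log(60+120\sqrt Q)\big)\le360D+342+36\sqrt Q .$$
Since $36\sqrt Q\le Q/2+648$, it follows that $Q\le720D+1980$. Finally, $J(\tau)\le Q/\tau^2$. ∎
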